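# Stochastic Extremum-Seeking Control with Unknown, Distinct and Time-Varying Input Delays: Settling After One Delay, and Why Deterministic Dither Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses extremum seeking for a static map of $n$ inputs, each subject to its own unknown, time-varying delay. The delays may jump, and they may reorder or drop commands. They are at most $D$ samples long, and no command is applied more than $K$ times. We design a stochastic dither that can be demodulated from the set of measured values alone, with no timing information. For quadratic maps, the controller settles with high probability in $D+O(Kn^2\log n)$ samples without knowing $D$ or $K$. No controller can settle before time $D$. For strongly concave maps with Lipschitz Hessian, it converges from any initial estimate and takes one Newton step in each such period. A logarithmic number of bits of measurement resolution suffices. We then prove that randomness is indispensable: with $K=3$ and $\Lambda$ bits of resolution, every deterministic controller needs $\Omega(nD/(\Lambda\log^2 n))$ samples, even when the Hessian is known. On the same maps, this gap disappears when the delays are equal.

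## I. Introduction

Extremum-seeking control (ESC) optimizes an unknown map online by perturbing its input and demodulating its output. Its stability theory began with sinusoidal perturbations [1]. It was later extended to multivariable Newton schemes [2] and to stochastic perturbations [3].

Delays cause two difficulties for ESC. The feedback acts on old information, and the demodulator must know which perturbation produced the present output. A predictor deals with the first difficulty. The second is usually handled by shifting the dither signals in time, which requires the delays to be known.

In [4], predictor feedback was combined with perturbation-based Hessian estimates. In [5], Silva, Pellanda and Oliveira obtained a stochastic gradient scheme for multiple and distinct input delays, and [6] gives a Newton version. The aim of [5] is a convergence speed that does not deteriorate with the delays or the dimension, so as to retain the potential speed advantage of stochastic over deterministic ESC. These results are local and assume known constant delays. Deterministic alternatives for known delays appear in [7], and in [8], which also allows a small delay uncertainty.

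When the delay uncertainty is large, existing designs slow the dither down until the delay no longer affects demodulation. In [9], the dither period exceeds $2^n$ times the uncertainty. In [10], the closest work to this one, Jbara, Fridman and Yang treat quadratic maps with an unknown time-varying delay that is common to all channels and has a known bound $D$. Their dither period is at least $nD$, the adaptation is slower still, and they regard reliable Hessian estimation under such delays as intractable. It is therefore natural to ask whether this slowdown is necessary, and whether stochastic dither is provably faster.

In this paper, we answer both questions for unknown, *distinct*, fast-varying delays. Theorem 1 gives a stochastic scheme that recovers the gradient and the whole Hessian after a single traversal of the delay. The delay and the dimension enter its settling time as a sum. Theorem 2 shows that for every deterministic controller they enter as a product, up to logarithmic factors at the same sensor resolution. Two propositions then identify the source of this separation. It vanishes for equal delays, and also for delays that may freeze a channel for $D$ samples.

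The demodulator uses the fact that generic measurements can be identified without their labels. This idea underlies unlabeled sensing [11] and Reed–Solomon codes for insertions and deletions [12]. Here, however, the coordinates are scrambled separately, so the map is evaluated at points that were never commanded. The damped Newton step follows [13]. The lower bound uses the kernel argument and the spread lemma from the sunflower problem [14]–[16].

## II. Preliminaries

Time $t$ is an integer and counts samples. The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th coordinate vector. For a matrix, $\|\cdot\|$ is the induced norm. For a polynomial, it is the largest modulus of a coefficient. We write $\log$ for $\log_2$ and assume $n\ge2$. The symbols $c,c_0,C,C_1,C_2$ denote positive absolute constants.

Given integer delays $D_i(t)\ge0$, we write
$$\theta^D(t)=\big[\theta_1(t-D_1(t))\ \cdots\ \theta_n(t-D_n(t))\big]^T .$$

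We use three facts.

**Fact 1.** Let $g$ be a real polynomial of degree at most 4, and let $0<\beta\le1$. Then $|g(z)|\ge(\beta/9)^4\|g\|$ for all $z\in[0,7]$ outside a set of length at most $8\beta$.

To see this, write $g(z)=g_0\prod_j(z-r_j)$, so that $\|g\|\le|g_0|\prod_j(1+|r_j|)$. If $z\in[0,7]$ and $|z-r_j|\ge\beta$, then $1+|r_j|\le8+|z-r_j|\le9|z-r_j|/\beta$.

**Fact 2** (Finner's inequality [17]). Let each of the events $A_1,\dots,A_N$ be determined by a subset of a finite family of independent random variables. If every variable belongs to at most $K$ of these subsets, then $\mathbb P\{\bigcap_tA_t\}\le\prod_t\mathbb P\{A_t\}^{1/K}$.

A finite family of sets is *$\kappa$-spread* if every set $S$ is contained in at most a fraction $\kappa^{-|S|}$ of its members.

**Fact 3.** A nonempty $\kappa$-spread family of nonempty sets of size at most $n$ has at least $\kappa/(C_1\log n)$ pairwise disjoint members.

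This follows from the spread lemma [14], [15], in the form of [16, Theorem 1.2]. That lemma states that a random set, containing each element independently with probability at least $C(\log n)/\kappa$, contains a member of the family with probability at least $0.9$. Color the elements at random with $q=\lfloor\kappa/(C\log n)\rfloor$ colors. For some coloring, at least $0.9q$ color classes contain a member. If $q=0$, a single member suffices.

## III. A Timing-Free Demodulator for Stochastic ESC with Unknown and Distinct Input Delays

The measured signal is
$$y(t)=Q(\theta^D(t))+w(t),\qquad |w(t)|\le\nu,\qquad t\ge0. \tag{1}$$
The commands before time $0$ are an arbitrary fixed history. For $t\ge0$, a controller chooses $\theta(t)$ from $y(0),\dots,y(t-1)$ and its own random draws. The disturbance $w(t)$ may depend on everything generated up to time $t$, including those draws.

**Assumption 1.** The map $Q:\mathbb R^n\to\mathbb R$ is twice differentiable, and for some $\mu>0$ and $\rho\ge0$,
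$$\nabla^2Q(x)\le-\mu I,\qquad\|\nabla^2Q(x)-\nabla^2Q(x')\|\le\rho|x-x'|\qquad\forall x,x'.$$

The maximizer is $\theta^*$ and the maximum is $y^*$. The case $\rho=0$ is the quadratic map of [5].

**Assumption 2.** The sequences $D_i(t)\in\{0,\dots,D\}$ are fixed in advance. For each channel $i$ and each $s\ge0$, at most $K$ instants $t$ satisfy $t-D_i(t)=s$.

Thus $K$ bounds how often one command can act on the plant. Constant delays have $K=1$. Sampling a continuous-time delay with $\dot D_i\le d<1$ gives $K\le\lceil1/(1-d)\rceil$ at every sampling frequency. Every bounded delay satisfies the assumption with $K=D+1$. Random delays that are independent of the dither are covered by conditioning.

The controller works in *epochs*, during which the estimate $\hat\theta$ is constant.

*Dither.* At the start of an epoch, draw independent *levels*
$$\eta_{i,k}\ \text{uniform on }[2k,2k+1],\qquad i=1,\dots,n,\quad k=0,1,2,3 .$$
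At each instant, draw independent *labels* $\ell_i(t)$. A label equals $0$ with probability $1-1/n$, and each of $1,2,3$ with probability $1/(3n)$. With amplitude $a>0$, apply
$$\theta_i(t)=\hat\theta_i+a\,\eta_{i,\ell_i(t)} . \tag{2}$$
For a label vector $s\in\{0,1,2,3\}^n$, let $X(s)$ be the point with coordinates $\hat\theta_i+a\eta_{i,s_i}$.

*Demodulation.* Define
$$\tau=\nu+60\rho a^3,\qquad\mathcal P=\{p_0+p_1z+p_2z^2:\ p_2\le-\mu a^2/2\}.$$
An ordered quadruple $(t_0,t_1,t_2,t_3)$ of instants of the current epoch is an *$i$-match* if some $p\in\mathcal P$ satisfies
$$|y(t_k)-p(\eta_{i,k})|\le\tau,\qquad k=0,1,2,3. \tag{3}$$
This is a linear feasibility problem in three unknowns. Three outputs determine a parabola, and the fourth serves as a check. Since the levels are random, the check will fail unless channel $i$ really delivered these four levels.

An instant is *certified with label $s$* if, for every $i$, it is the entry $t_{s_i}$ of some $i$-match. In that case, with $p$ the polynomial of that match, set
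$$\hat G_i(s)=p'(\eta_{i,s_i})/a. \tag{4}$$
Any fixed rule resolves multiple choices. The demodulator uses neither the label sequences nor the order of the outputs.

*Update.* The epoch ends as soon as each of $0,e_1,\dots,e_n$ is the label of a certified instant. The Hessian and gradient estimates are
$$\hat He_j=\frac{\hat G(e_j)-\hat G(0)}{a(\eta_{j,1}-\eta_{j,0})},\qquad\hat G=\hat G(0)+\hat H\big(\hat\theta-X(0)\big). \tag{5}$$
The next estimate is
$$\hat\theta^+=\hat\theta-\min\{1,\gamma/|\hat G|\}\,\hat H^{-1}\hat G,\qquad\gamma=\frac{\mu^2}{4\rho}. \tag{6}$$
Here $\gamma=\infty$ if $\rho=0$, and $\hat\theta^+=\hat\theta$ if $\hat H$ is singular. The next epoch starts immediately, although old commands are still in transit. After $J$ epochs, the dither stops and the controller holds $\theta(t)=\hat\theta$.

## IV. Convergence Analysis

The next theorem bounds the settling time of the closed loop.

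**Theorem 1.** *Consider (1)–(6) under Assumptions 1 and 2. Let $\varepsilon>0$, $\delta\in(0,1)$ and $G\ge\max\{|\nabla Q(\hat\theta(0))|,\mu\varepsilon\}$. Take $J=1$ if $\rho=0$, and otherwise*
$$J=\lceil2G/\gamma\rceil+\big\lceil\log\log\big(4+4\gamma/(\mu\varepsilon)\big)\big\rceil .$$
*Set*
$$N=\big\lceil25Kn^2\ln(12n^2J/\delta)\big\rceil,\qquad T=D+N .$$
*There is an absolute constant $c_0$ such that, if*
$$\frac{\nu+60\rho a^3}{\mu a^2}\le\frac{c_0\,\delta^4}{n^6T^{16}J^5}\cdot\frac{\varepsilon}{a+G/\mu}, \tag{7}$$
*then, with probability at least $1-\delta$,*
$$|\theta(t)-\theta^*|\le\varepsilon\qquad\forall t\ge JT, \tag{8}$$
$$|y(t)-y^*|\le\tfrac12\mu\varepsilon^2+\nu\qquad\forall t\ge JT+D. \tag{9}$$

For a quadratic map, any amplitude may be used and the controller needs only $n$, $\mu$ and $\nu$. If also $\nu=0$, then (7) always holds and $\theta^*$ is reached exactly. For $\rho>0$, choosing $a$ requires an upper bound on $T$. That bound may be crude, because the settling time depends on the actual delays.

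In all cases, (7) asks for polynomially small errors, that is, for logarithmically many bits of resolution. The exponents have not been optimized.

The proof rests on the following lemma, which concerns a single test (3).

**Lemma 1.** *Let $\eta_k$, $k=0,\dots,3$, be independent and uniform on $[2k,2k+1]$. For each $k$, let $v_k$ be either a constant, in which case $\sigma(k)$ is undefined, or $v_k=f_k(\eta_{\sigma(k)})$ with fixed $f_k\in\mathcal P$ and $\sigma(k)\in\{0,\dots,3\}$. Let $0<\beta\le1$ and suppose that*
$$\xi:=300(9/\beta)^4\tau<\mu a^2/98 .$$
*Then the following holds with probability at least $1-32\beta$. If some $p\in\mathcal P$ satisfies $|p(\eta_k)-v_k|\le2\tau$ for all $k$, then $\sigma(k)=k$ and $\|p-f_k\|\le2\xi$ for all $k$.*

*Proof.* Fix $k$. Let $L_j$, $j\ne k$, be the Lagrange polynomials of the three nodes $\eta_j$, $j\ne k$. The nodes lie in $[0,7]$ and are at least 1 apart. Hence $\|L_j\|\le49$, $|L_j|\le49$ on $[0,7]$, and the leading coefficient of $L_j$ has modulus at least $1/49$.

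Write $v_j(z)$ for $v_j$ with $\eta_k$ replaced by $z$, and define
$$g_k(z)=\sum_{j\ne k}v_j(z)L_j(z)-v_k(z).$$
This polynomial has degree at most 4, and its coefficients do not depend on $\eta_k$. By Fact 1, with probability at least $1-32\beta$,
$$|g_k(\eta_k)|\ge(\beta/9)^4\|g_k\|,\qquad k=0,\dots,3. \tag{10}$$

Assume (10), and let $p$ be as in the statement. Put $h_k=\sum_{j\ne k}v_jL_j$, using the realized numbers $v_j$. Since $p=\sum_{j\ne k}p(\eta_j)L_j$,
$$\|p-h_k\|\le294\tau\le\xi,\qquad|g_k(\eta_k)|=|h_k(\eta_k)-v_k|\le296\tau .$$
By (10), $\|g_k\|\le\xi$ for every $k$.

Suppose that some $k$ is not a value of $\sigma$. Then $g_k=h_k-v_k$, whose quadratic coefficient has modulus at least $\mu a^2/2-\xi>\xi$. This is impossible, so $\sigma$ is defined everywhere and is a permutation.

Suppose next that $\sigma(j)=k$ with $j\ne k$. Then $g_k$ equals $f_jL_j$ plus a polynomial of degree at most 2. Its quartic coefficient has modulus at least $\mu a^2/98>\xi$, which is again impossible.

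Thus $\sigma$ is the identity. Consequently $g_k=h_k-f_k$, and $\|p-f_k\|\le2\xi$. ∎

*Proof of Theorem 1.* Set $\beta=\delta/(64JnT^4)$, let $\xi$ be as in Lemma 1, and put $\Delta=500n^2\xi/a^2$. Then $\Delta$ is an absolute constant times $n^6T^{16}J^4\delta^{-4}\tau/a^2$. For small enough $c_0$, condition (7) gives
$$\Delta\le\frac{\mu\varepsilon}{8J(a+G/\mu)}\le\frac\mu8 . \tag{11}$$
In particular, $\xi<\mu a^2/98$.

In Steps 1–3 we consider one epoch, starting at time $\bar t$, and condition on the past. All earlier commands are then fixed. We imagine that (2) is continued throughout $[\bar t,\bar t+T)$. The actual plant inputs agree with the imagined ones until the epoch ends.

Fix all coordinates except the $i$th, and set that one to $\hat\theta_i+az$. The second-order Taylor polynomial $f$ of $Q$ at $z=0$ belongs to $\mathcal P$. For $z\in[0,7]$, it satisfies
$$|Q-f(z)|\le60\rho a^3,\qquad|\partial_iQ-f'(z)/a|\le25\rho a^2 . \tag{12}$$

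*Step 1: the epoch lasts at most $T$ samples.* Call a label vector *needed* if it differs from one of $0,e_1,\dots,e_n$ in at most one coordinate. There are at most $(n+1)(3n+1)\le6n^2$ needed vectors, and each has at most two nonzero entries.

At each of the $N$ instants $t\in[\bar t+D,\bar t+T)$, every channel delivers a command of the current epoch. The plant input is then $X(s)$ with $s_i=\ell_i(t-D_i(t))$. It corresponds to a given needed vector with probability at least
$$(3n)^{-2}(1-1/n)^{n-2}\ge1/(25n^2).$$
Each label affects at most $K$ instants. By Fact 2, the given vector is missed at all $N$ instants with probability at most $e^{-N/(25Kn^2)}\le\delta/(12n^2J)$.

So, with probability at least $1-\delta/(2J)$, all needed vectors occur. Choose one instant for each. By (12), four of these instants whose vectors differ only in coordinate $i$ form an $i$-match when ordered by that coordinate. Hence $0,e_1,\dots,e_n$ are all certified, and the epoch has ended by time $\bar t+T$.

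*Step 2: every certificate is correct.* Fix $i$ and a quadruple $(t_0,\dots,t_3)$ in $[\bar t,\bar t+T)$. Condition also on all labels and on the levels of the other channels. Only the $i$th coordinates of the four plant inputs remain random.

If $t_k-D_i(t_k)<\bar t$, let $v_k$ be the constant $Q(\theta^D(t_k))$. Otherwise, let $\sigma(k)=\ell_i(t_k-D_i(t_k))$ and $v_k=f_k(\eta_{i,\sigma(k)})$. Here $f_k$ is the Taylor polynomial in (12) along the line through $\theta^D(t_k)$.

In both cases $|y(t_k)-v_k|\le\tau$, whatever the disturbance. Therefore (3) implies the hypothesis on $p$ in Lemma 1. A union bound over the $nT^4$ choices shows that, with probability at least $1-\delta/(2J)$, every $i$-match satisfies
$$\theta_i^D(t_k)=\hat\theta_i+a\eta_{i,k},\qquad\|p-f_k\|\le2\xi,\qquad k=0,\dots,3 .$$

On this event, an instant certified with label $s$ has plant input exactly $X(s)$, since each coordinate is identified by its own match. Moreover, $|p'-f_k'|\le30\xi$ on $[0,7]$. Combining this with (4), (12) and $60\rho a^3\le\xi$ gives
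$$|\hat G_i(s)-\partial_iQ(X(s))|\le31\xi/a . \tag{13}$$

*Step 3: accuracy of the estimates.* Let $g=\nabla Q(\hat\theta)$ and $H=\nabla^2Q(\hat\theta)$. Every $X(s)$ lies within $7a\sqrt n$ of $\hat\theta$, and the denominator in (5) is at least $a$. By (13), each entry of $\hat H-H$ has modulus at most
$$62\xi/a^2+7\rho a\sqrt n\le63\sqrt n\,\xi/a^2 .$$
It follows that
$$\|\hat H-H\|\le63n^{3/2}\xi/a^2\le\Delta, \tag{14}$$
$$|\hat G-g|\le\frac{31\sqrt n\,\xi}{a}+\frac{441n^2\xi}{a}+\frac{49}{2}\rho a^2n\le a\Delta . \tag{15}$$
With probability at least $1-\delta$, all $J$ epochs therefore last at most $T$ samples and satisfy (14)–(15). We work on this event.

*Step 4: convergence.* By (11) and (14), $\|\hat H^{-1}\|\le2/\mu$. Let $\alpha=\min\{1,\gamma/|\hat G|\}$ and $d=\hat\theta^+-\hat\theta$, so that $|d|\le2\alpha|\hat G|/\mu$. Then
$$\nabla Q(\hat\theta^+)=(1-\alpha)\hat G+(g-\hat G)+(H-\hat H)d+r,\qquad|r|\le\frac\rho2|d|^2\le\frac{(\alpha|\hat G|)^2}{2\gamma}.$$

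Define $\Phi(x)=x^2/(2\gamma)$ for $0\le x\le\gamma$ and $\Phi(x)=x-\gamma/2$ for $x\ge\gamma$, with $\Phi=0$ if $\rho=0$. This function is nondecreasing and 1-Lipschitz, and $\Phi(x)\le x$. Since $(1-\alpha)|\hat G|+|r|\le\Phi(|\hat G|)$, we obtain
$$|\nabla Q(\hat\theta^+)|\le\Phi(|g|)+3a\Delta+2\Delta|g|/\mu .$$
If $|g|\le2G$, then (11) bounds the last two terms by $\mu\varepsilon/(2J)$ in total. Let $\Phi^j$ denote the $j$th iterate of $\Phi$. By induction, the gradient after $j\le J$ epochs has norm at most
$$\Phi^j(G)+j\mu\varepsilon/(2J)\le2G .$$

For $\rho>0$, the iterates $\Phi^j(G)$ reach $[0,\gamma]$ within $\lceil2G/\gamma\rceil$ steps. From then on, the ratio $\Phi^j(G)/(2\gamma)\le1/2$ is squared at each step. The choice of $J$ thus gives $\Phi^J(G)\le\mu\varepsilon/2$. For $\rho=0$ this bound is immediate.

The final gradient has norm at most $\mu\varepsilon$. Strong concavity gives $|\hat\theta-\theta^*|\le\varepsilon$ and $y^*-Q(\hat\theta)\le\mu\varepsilon^2/2$, which prove (8) and (9). ∎

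**Remark 1.** If $D$ is known, the demodulator may ignore the first $D$ outputs of each epoch. Step 2 then involves only $nN^4$ tests. Hence $T$ may be replaced by $N$ in (7), and the required resolution no longer depends on $D$.

## V. Limits of Deterministic ESC

We now consider the quadratic maps
$$Q_v(\theta)=-\tfrac12|\theta-v|^2,\qquad v\in V=\{-n^{-1/2},n^{-1/2}\}^n . \tag{16}$$
The history before time $0$ is zero, and commands lie in $[-R,R]^n$ with $R\ge1$. For $\nu>0$, let $\Lambda$ be the least positive integer such that
$$2^\Lambda\nu\ge n(R+1)^2/2 .$$
The right-hand side bounds the output range, so $\Lambda$ is the resolution in bits. The controller may know $V$, $D$, $K$ and $\nu$, and may use unlimited memory and computation.

**Theorem 2.** *Let $D\ge4$. For every deterministic controller, there are $v\in V$, delays satisfying Assumption 2 with $K=3$, and a disturbance bounded by $\nu$, such that*
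$$|\theta(t)-v|>\tfrac12\qquad\text{for some}\quad t\ge c\,\frac{nD}{\Lambda\log^2n}. \tag{17}$$

The idea is to rearrange each channel so that the contributions of almost all channels add up to a constant. A block of outputs, however long, then carries few bits of information.

**Lemma 2.** *Let $B=2b$ be a positive even integer and let $\Lambda<n$. There is a partition of $\mathcal B=\{0,\dots,B-1\}$ into at most $2C_1\log n+1$ intervals with the following property.*

*For any functions $f_i:\mathcal B\to[-2^\Lambda\nu/n,0]$, $i=1,\dots,n$, there are maps $\psi_i:\mathcal B\to\mathcal B$, each at most three-to-one, such that on every interval $P$ of the partition*
$$\Big|\sum_{i=1}^nf_i(\psi_i(r))-y_P-\sum_{i\in Z_P}f_i(r)\Big|\le\nu,\qquad r\in P. \tag{18}$$
*Here $Z_P$ is a set of at most $\Lambda$ channels, and $y_P\in\{0,-\nu,\dots,-2^\Lambda\nu\}$.*

*Proof.* Let $q=\lceil b/(2C_1\log n)\rceil$. Split $\mathcal B$ into intervals of length $2q$, with the last possibly shorter. We treat the intervals in turn, marking at most $|P|/2$ indices in each channel for the interval $P$. At most $b$ indices per channel are ever marked. So, when we reach $P$, each channel $i$ has a set $A_i$ of exactly $b$ unmarked indices.

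By the pigeonhole principle, there is a family $F\subset\prod_iA_i$ with $|F|\ge2^{-\Lambda}b^n$ on which $\sum_if_i(x_i)$ stays in an interval of length $\nu$.

For a set $Z$ of channels and $u\in\prod_{i\in Z}A_i$, let $F_u$ consist of the members of $F$ that agree with $u$ on $Z$. Choose $Z$ maximal under inclusion such that some $u$ satisfies
$$|F_u|\ge(2/b)^{|Z|}|F| .$$
The empty set qualifies, so such a $Z$ exists. Since $|F_u|\le b^{n-|Z|}$, we have $|Z|\le\Lambda<n$.

Identify $x\in F_u$ with the nonempty set $\{(i,x_i):i\notin Z\}$. By maximality, prescribing $j$ further coordinates retains at most a fraction $(2/b)^j$ of $F_u$. The family is therefore $(b/2)$-spread. By Fact 3, it has $q$ members that differ pairwise in every coordinate outside $Z$.

Take $|P|/2$ of these members and assign each to two positions of $P$. If $x$ is assigned to $r$, define $\psi_i(r)$ as follows:

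- For $i\notin Z$, set $\psi_i(r)=x_i$ and mark this index.
- For $i\in Z$, set $\psi_i(r)=r$ and mark nothing.

All the assigned members agree on $Z$. Hence the sums $\sum_{i\notin Z}f_i(\psi_i(r))$, $r\in P$, lie in a subinterval of $[-2^\Lambda\nu,0]$ of length $\nu$. Let $y_P$ be a multiple of $\nu$ in that subinterval, and let $Z_P=Z$. This gives (18).

Over all intervals, each index of a channel is used at most twice under the first rule and at most once under the second. ∎

*Proof of Theorem 2.* Two points of $V$ within distance $1/2$ of a common point differ in at most $n/4$ coordinates. The entropy bound for Hamming balls gives
$$\big|\{v\in V:|\theta-v|\le\tfrac12\}\big|\le2^{0.82n}\qquad\forall\theta\in\mathbb R^n. \tag{19}$$

Let $B=2\lfloor D/4\rfloor$, so that $D/4\le B\le D/2$. Divide time into blocks $I_m=[mB,(m+1)B)$. We construct sets $V=V_0\supset V_1\supset\cdots$, together with delays and disturbances for each of their elements, such that all $v\in V_m$ produce the same outputs on $I_0,\dots,I_m$.

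On $I_0$, take $D_i(t)=B$ and $w=0$. The output is $-1/2$ for every $v$.

Suppose that $V_m$ has been constructed. Since the controller is deterministic, its commands on $I_m$ are the same for all $v\in V_m$. For each such $v$, apply Lemma 2 to
$$f_i(r)=-\tfrac12\big(\theta_i(mB+r)-v_i\big)^2 .$$
At time $t=(m+1)B+r$, set
$$D_i(t)=B+r-\psi_i(r)\in[1,D].$$
Channel $i$ then delivers the command issued at time $mB+\psi_i(r)$. Commands of $I_m$ act only during $I_{m+1}$, each at most three times. By (18), an admissible disturbance makes the output equal to
$$y(t)=y_P+\sum_{i\in Z_P}f_i(r),\qquad r\in P .$$

These outputs depend on $v$ only through the numbers $y_P$, the sets $Z_P$, and the signs of $v_i$ for $i\in Z_P$. The number of possible output sequences on $I_{m+1}$ is thus at most
$$\big[(2^\Lambda+1)(2n+1)^\Lambda\big]^{2C_1\log n+1}\le2^{C_2\Lambda\log^2n},$$
where $C_2\ge1$. Let $V_{m+1}$ be a largest subset of $V_m$ that shares one sequence. By induction, $|V_m|\ge2^{n-C_2m\Lambda\log^2n}$.

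Stop at $m=\lfloor n/(6C_2\Lambda\log^2n)\rfloor$. If $\Lambda\ge n$, then $m=0$ and Lemma 2 is not needed. We have $|V_m|\ge2^{5n/6}$, and the command at time $t=(m+1)B$ is the same for all $v\in V_m$. By (19), one of these $v$ satisfies (17).

Fix that $v$ and its delay and disturbance sequences. Extend them after $I_m$ by $D_i(t)=B$ and $w=0$. These fixed sequences are admissible and reproduce the constructed run. ∎

The next result shows that the obstruction requires *distinct* delays.

**Proposition 1.** *Let $D\ge4$, $K=3$ and $\nu\le c/n^2$. If $D_1(t)=\dots=D_n(t)$, then some deterministic controller achieves $\theta(t)=v$ for all $t\ge2D+36n$ on every map (16).*

*Proof.* Let $M=36n$, and draw $x_1,\dots,x_M$ independently and uniformly from $[0,1]^n$. For $v\ne v'$, call an index $j$ *ambiguous* if $|Q_v(x_j)-Q_{v'}(x_{l(j)})|\le2\nu$ for some index $l(j)$.

Suppose that $6n$ indices are ambiguous. Consider the graph with edges $\{j,l(j)\}$, omitting loops. Every subgraph has at most as many edges as vertices, so the graph is 3-colorable. Hence there is a set $S$ of $2n$ ambiguous indices such that $l(j)=j$ or $l(j)\notin S$ for each $j\in S$.

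Fix $S$ and condition on the points outside it. The events that $j\in S$ has such a partner are then independent. The function $Q_v-Q_{v'}$ is linear, with a coefficient of modulus $2/\sqrt n$. In any one coordinate, $Q_v$ is a quadratic with leading coefficient $-1/2$. So each event has probability at most
$$\pi_0=2\sqrt n\,\nu+8M\sqrt\nu .$$
A union bound over $v$, $v'$ and $S$ gives $4^n\binom M{2n}\pi_0^{2n}\le(36e\pi_0)^{2n}<1$ when $c$ is small. We may therefore fix points for which every ordered pair has fewer than $6n$ ambiguous indices.

Apply these points cyclically until time $t_1$, the least multiple of $M$ that is at least $2D$. There are at least $t_1/2$ instants in $[D,t_1)$. At each of them the plant input is some $x_j$, and each $x_j$ acts at most $3t_1/M$ times. So at least $M/6=6n$ indices occur.

For every $v'\ne v$, one of these indices is not ambiguous. Its output is more than $\nu$ away from every $Q_{v'}(x_l)$, which excludes $v'$. The controller thus identifies $v$ at time $t_1\le2D+36n$. ∎

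Finally, stochastic controllers cannot avoid the term $D$, the linear dependence on $K$, or the need for fine resolution.

**Proposition 2.** *Let $n\ge12$, $D\ge4$ and $1\le K\le D+1$. Suppose that a possibly stochastic controller satisfies $\mathbb P\{|\theta(t)-v|\le1/2\}\ge1/2$ for every $t\ge T_s$, every map (16), and all admissible delays and disturbances. Then*
$$T_s>D,\qquad T_s\ge c\,\frac{nK}{\Lambda},\qquad T_s\ge c\,\frac{nD}{2^\Lambda\log D}.$$

*Proof.* Draw $v$ uniformly from $V$. Suppose that, with all other random draws fixed, $\theta(t)$ takes at most $2^{0.09n}$ values as $v$ varies. By (19), the probability of success at time $t$ is at most $2^{-0.09n}<1/2$. Hence $T_s>t$. We apply this observation three times, letting $w$ round the output to a multiple of $\nu$.

For constant delays equal to $D$, the command $\theta(D)$ does not depend on $v$. This gives the first bound.

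For $D_i(t)=t\bmod K$, the output is constant on blocks of length $K$. So $\theta(mK)$ takes at most $(2^\Lambda+1)^m\le2^{2\Lambda m}$ values. Taking $m=\lfloor0.045n/\Lambda\rfloor$, and using $T_s>D\ge K/2$ when $m=0$, gives the second bound.

For the third, use the blocks $I_m$ from the proof of Theorem 2. Deliver the commands of $I_m$ during $I_{m+1}$ in a uniformly random order, common to all channels. The law of the run is unchanged if we instead sort the outputs of each block and then permute them uniformly and independently. With these permutations fixed, a block of outputs is determined by its histogram. Therefore $\theta((m+1)B)$ takes at most $(B+1)^{m(2^\Lambda+1)}$ values. Take the largest $m$ for which this number is at most $2^{0.09n}$. Averaging over the random orders yields fixed admissible delays for which the controller fails at time $(m+1)B$. ∎

## VI. Example

To compare the bounds on one problem, take the maps (16) with $R=1$ and $D=n^3$. In Theorem 1, choose $\hat\theta(0)=0$, $a=1/7$, $\varepsilon=1/4$ and $\delta=0.01$, and saturate the final estimate to $[-1,1]^n$. For $K=3$, condition (7) holds with $\nu=cn^{-54}$, so $\Lambda=O(\log n)$.

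A deterministic controller can always hold each $e_i$ for $D+1$ samples and read $Q_v(e_i)=v_i-1$. It then settles in $n(D+1)$ samples. Combining this with the preceding results gives the following optimal settling times, at tolerance $1/2$, as $n\to\infty$.

| Unknown time-varying delays | Deterministic ESC | Stochastic ESC |
|---|---|---|
| Equal, $K=3$ | $\Theta(D)$ | $(1+o(1))D$ |
| **Distinct, $K=3$** | between $cnD/\log^3n$ and $n(D+1)$ | $(1+o(1))D$ |
| Distinct, $K=D+1$ | between $cnD/\log n$ and $n(D+1)$ | between $cnD/\log n$ and $n(D+1)$ |

The second row can also be read in terms of resolution. To settle in $O(D)$ samples, a stochastic controller needs $\Theta(\log n)$ bits, by Theorem 1 and Proposition 2. A deterministic controller needs $\Omega(n/\log^2n)$ bits, by Theorem 2.

## VII. Conclusion

We have shown that stochastic ESC needs no timing information about its input channels. Under unknown, distinct and fast-varying delays, it can estimate the gradient and Hessian in $D+O(Kn^2\log n)$ samples. For quadratic maps and $D\gg Kn^2\log n$, its settling time is asymptotically the best possible even for a known constant delay.

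No deterministic controller of comparable resolution can achieve this. Distinct delays can make the channels cancel one another, at a cost of a factor $n$ up to logarithms. This gives a setting in which the speed advantage of stochastic ESC that motivates [5] holds against all deterministic designs.

The results concern what is achievable in principle. The explicit noise margin (7) is too small for practical tuning, and the scheme has not been tested numerically. Finding the best polynomial margin is a natural next step. It also remains open whether Theorem 2 holds for pure reordering ($K=1$), or for order-preserving delays with bounded $K$.
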